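# A short convergence proof for the Chen–Teboulle decomposition method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Chen and Teboulle that their predictor corrector proximal multiplier method converges for every finite-dimensional closed convex problem whose Lagrangian has a saddle point. As in the original theorem, the step sizes may vary freely in a suitable interval, and the subproblems may be solved up to errors in value whose square roots are summable. The proof consists of one inequality for the computed iterates, used twice. It needs no auxiliary exact iterates, subgradients or monotone operators. It allows all steps in $[\varepsilon,(1+\|A\|^2)^{-1/2}]$, where $\varepsilon>0$ and $A$ is the constraint matrix, and for freely varying steps this upper bound cannot be raised. The same inequality gives Chen and Teboulle's linear rate under their regularity, accuracy and step size assumptions.

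*AMS Subject Classification:* 90C25.

*Key words:* Convex programming; Proximal decomposition; Inexact minimization; Variable step sizes

## 1. Introduction

This paper gives an elementary convergence proof for a decomposition method for the convex program

$$\text{(P)}\qquad \min\{f(x)+g(z): Ax=z\}.$$

Here $f:\mathbb R^n\to(-\infty,+\infty]$ and $g:\mathbb R^m\to(-\infty,+\infty]$ are closed, proper and convex, and $A$ is an $m\times n$ matrix. A primal–dual solution of (P) means a saddle point of the Lagrangian

$$L(x,z,y)=f(x)+g(z)+\langle y,Ax-z\rangle .$$

Rockafellar's proximal method of multipliers [11] finds such a point, but its subproblems couple $x$ and $z$. Chen and Teboulle [4] removed the coupling by predicting the multiplier, and called the result the *predictor corrector proximal multiplier* method (PCPM). Their main result [4, Theorem 3.1] says that, if a saddle point exists, the inexact PCPM (Algorithm I below) converges to one whenever the step sizes satisfy

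$$0<\varepsilon\le\lambda_k\le\frac{1-\varepsilon}{2\max(1,\|A\|)}\qquad\forall k\ge0. \tag{1.1}$$

Their proof pairs each computed iterate with an exact one. It combines three proximal estimates for the exact iterate, and then transfers the result to the computed iterate.

Later analyses place the method in a general framework. Solodov [15] used the hybrid proximal point framework of Solodov and Svaiter [16], He and Yuan [6] used variational inequalities, and Shefi and Teboulle [14] used the proximal method of multipliers. Ma et al. [10] enlarged the step size bound to $\lambda<(1+\|A\|^2)^{-1/2}$. The shortest arguments we know are those of Becker [3] and Ma [9]. Becker identifies the PCPM with a proximal point algorithm in a modified norm, and Ma identifies it with a linearized augmented Lagrangian method. Both treat a constant step and exact minimization, and both finish by quoting a convergence theorem for the other method.

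The proof given here covers variable steps and inexact minimization, and quotes no convergence theorem. We compare an approximate minimizer with a nearby point of the segment joining it to an arbitrary test point, instead of comparing it with the exact minimizer. An error $t^2$ then costs only a factor $1-t$ in the basic inequality, so the errors need no separate analysis. With a saddle point as test point, the inequality controls the iterates. With an arbitrary test point, it identifies their limit.

Section 2 fixes the notation. Section 3 proves convergence under the condition

$$0<\varepsilon\le\lambda_k\le(1+\|A\|^2)^{-1/2}\qquad\forall k\ge0. \tag{1.2}$$

This includes (1.1), since (1.1) gives $\lambda_k^2(1+\|A\|^2)\le\frac12$. Section 4 recovers the linear rate of [4, Theorem 4.1]. Section 5 compares the proof with earlier ones and shows that the upper bound in (1.2) is sharp.

## 2. The decomposition method

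We group the primal variables, as in [9], and write

$$u=(x,z),\qquad w=(u,y),\qquad F(u)=f(x)+g(z),\qquad Bu=Ax-z .$$

Thus $L(u,y)=F(u)+\langle y,Bu\rangle$. All vector norms are Euclidean. Since $BB^{\mathrm T}=AA^{\mathrm T}+I$, we have $\|B\|^2=1+\|A\|^2$, and the upper bound in (1.2) reads $\lambda_k\|B\|\le1$.

From $w^k=(u^k,y^k)$, the PCPM forms the predictor $p^{k+1}=y^k+\lambda_kBu^k$. It obtains $u^{k+1}$ by minimizing

$$\varphi_k(u)=2\lambda_kL(u,p^{k+1})+\|u-u^k\|^2 ,$$

and then corrects the multiplier to $y^{k+1}=y^k+\lambda_kBu^{k+1}$. The function $\varphi_k$ is the sum of a function of $x$ and a function of $z$, which can be minimized in parallel.

Put $d^k=u^{k+1}-u^k$. However inaccurately $u^{k+1}$ is computed, the multipliers satisfy

$$p^{k+1}-y^k=\lambda_kBu^k,\qquad y^{k+1}-y^k=\lambda_kBu^{k+1},\qquad y^{k+1}-p^{k+1}=\lambda_kBd^k. \tag{2.1}$$

## 3. Convergence of the PCPM

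The assumption and the algorithm are those of [4].

**Assumption A.** $L$ has a saddle point, that is, a point $w^*=(u^*,y^*)$ such that

$$L(u^*,y)\le L(u^*,y^*)\le L(u,y^*)\qquad\forall u,\ y. \tag{3.1}$$

An *$\alpha$-minimizer* of a function is a point at which its value is at most its infimum plus $\alpha$.

**Algorithm I** (*inexact*). Let $\lambda_k>0$ and $\alpha_k,\beta_k\ge0$, with $\sum\sqrt{\alpha_k}<\infty$ and $\sum\sqrt{\beta_k}<\infty$. Choose any $(x^0,z^0,y^0)$ and repeat the following for $k\ge0$.

*Step 1.* Set $p^{k+1}=y^k+\lambda_k(Ax^k-z^k)$.

*Step 2.* Choose

$$\begin{aligned}
&\text{an $\alpha_k$-minimizer } x^{k+1}\text{ of }\quad f(x)+\langle p^{k+1},Ax\rangle+\|x-x^k\|^2/(2\lambda_k),\\
&\text{a $\beta_k$-minimizer } z^{k+1}\text{ of }\quad g(z)-\langle p^{k+1},z\rangle+\|z-z^k\|^2/(2\lambda_k).
\end{aligned}$$

*Step 3.* Set $y^{k+1}=y^k+\lambda_k(Ax^{k+1}-z^{k+1})$.

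Adding the two conditions of Step 2 shows that $u^{k+1}$ is a $2\lambda_k(\alpha_k+\beta_k)$-minimizer of $\varphi_k$. In particular, $F(u^{k+1})$ is finite. Define

$$E_k(w)=1+\|w^k-w\|^2,\qquad R_k=\big(\|d^k\|^2-\lambda_k^2\|Bd^k\|^2\big)+\lambda_k^2\|Bu^k\|^2 .$$

**Lemma 3.1.** *Let $0<t<1$ and $t^2\ge2\lambda_k(\alpha_k+\beta_k)$. For every $w=(u,y)$ with $F(u)<\infty$,*

$$2\lambda_k\big[L(u^{k+1},y)-L(u,p^{k+1})\big]+R_k\le E_k(w)-(1-t)E_{k+1}(w). \tag{3.2}$$

**Proof.** Since $u^{k+1}$ is a $t^2$-minimizer of $\varphi_k$, and $\varphi_k-\|\cdot\|^2$ is convex,

$$\begin{aligned}
\varphi_k(u^{k+1})-t^2&\le\varphi_k\big((1-t)u^{k+1}+tu\big)\\
&\le(1-t)\varphi_k(u^{k+1})+t\varphi_k(u)-t(1-t)\|u^{k+1}-u\|^2 .
\end{aligned}$$

Subtracting $(1-t)\varphi_k(u^{k+1})$ and dividing by $t$ gives

$$2\lambda_k\big[L(u^{k+1},p^{k+1})-L(u,p^{k+1})\big]+\|d^k\|^2\le t+\|u^k-u\|^2-(1-t)\|u^{k+1}-u\|^2. \tag{3.3}$$

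By (2.1) and expansion of the squares,

$$\begin{aligned}
&2\lambda_k\big[L(u^{k+1},y)-L(u^{k+1},p^{k+1})\big]=2\langle y-p^{k+1},\,y^{k+1}-y^k\rangle\\
&\qquad=\|y^k-y\|^2-\|y^{k+1}-y\|^2+\|y^{k+1}-p^{k+1}\|^2-\|y^k-p^{k+1}\|^2\\
&\qquad\le\|y^k-y\|^2-(1-t)\|y^{k+1}-y\|^2+\lambda_k^2\|Bd^k\|^2-\lambda_k^2\|Bu^k\|^2 .
\end{aligned}$$

Adding this to (3.3) gives (3.2). □

**Remark 3.1.** Comparison along a segment is a standard device for exact minimizers; see e.g. [1, Chapter 4]. An inexact estimate of the type (3.3), together with products of the factors $1-t$, is used by Lin, Mairal and Harchaoui [8] for accelerated proximal methods. Lagrangian estimates with a free test point are familiar from complexity analysis [13, 14].

**Theorem 3.1.** *Suppose that Assumption* A *holds and that $\{\lambda_k\}$ satisfies* (1.2), *as it does under* (1.1). *Then every sequence generated by Algorithm* I *converges to a saddle point $(x^\infty,z^\infty,y^\infty)$ of $L$, and $z^\infty=Ax^\infty$.*

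**Proof.** The numbers $t_k=\sqrt{2\lambda_k(\alpha_k+\beta_k)}+2^{-k}$ are positive and summable. After discarding finitely many iterations we may assume that all $t_k<1$. The products $\pi_k=\prod_{j<k}(1-t_j)$ then have a positive limit. We use (3.2) twice, with $t=t_k$.

First let $w$ be any saddle point $w^*$. By (3.1), $F(u^*)$ is finite and the bracket in (3.2) is nonnegative. Both summands of $R_k$ are also nonnegative, because $\lambda_k\|B\|\le1$. Therefore

$$0\le R_k\le E_k(w^*)-(1-t_k)E_{k+1}(w^*). \tag{3.4}$$

Thus $\pi_kE_k(w^*)$ is nonincreasing, and so

$$E_k(w^*)\ \text{converges for every saddle point } w^*. \tag{3.5}$$

In particular $\{w^k\}$ is bounded, and $R_k\to0$ by (3.4). As $\lambda_k\ge\varepsilon$, the second summand of $R_k$ gives $Bu^k\to0$. Hence $Bd^k\to0$, and the first summand gives $d^k\to0$. By (2.1), it follows that $w^{k+1}-w^k\to0$ and $p^{k+1}-y^k\to0$.

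Now let $w=(u,y)$ be arbitrary, with $F(u)<\infty$. The right side of (3.2) tends to zero, since $\{w^k\}$ is bounded, $w^{k+1}-w^k\to0$ and $t_k\to0$. Take a subsequence along which $w^k$ tends to some $w^\infty=(u^\infty,y^\infty)$. Along it, $(u^{k+1},p^{k+1})\to w^\infty$ as well. Since $F$ is closed and $\lambda_k\ge\varepsilon$, (3.2) yields

$$L(u^\infty,y)\le L(u,y^\infty).$$

This also holds when $F(u)=\infty$. Taking in turn $u=u^\infty$ and $y=y^\infty$ shows that $w^\infty$ is a saddle point.

By (3.5), $\|w^k-w^\infty\|$ converges, and the subsequence shows that its limit is zero. Finally, $Ax^\infty-z^\infty=\lim Bu^k=0$. □

**Remark 3.2.** In [4, Theorem 3.1] the limit is denoted by $(x^*,Ax^*,y^*)$. There, as here, it is some saddle point. It cannot be prescribed when there are several, since each of them is fixed by the exact iteration.

## 4. Rate of convergence

The hypotheses of the rate theorem in [4] refer to subgradients and exact minimizers, so we introduce these now. The saddle points of $L$ are the zeros of

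$$S(u,y)=\big(\partial F(u)+B^{\mathrm T}y\big)\times\{-Bu\}.$$

Let $\bar u^{k+1}=(\bar x^{k+1},\bar z^{k+1})$ be the unique minimizer of the closed, proper, strongly convex function $\varphi_k$. Put $\bar y^{k+1}=y^k+\lambda_kB\bar u^{k+1}$ and $\bar w^{k+1}=(\bar u^{k+1},\bar y^{k+1})$.

**Assumption B.** $S$ has a unique zero $w^*$, and there are $a\ge0$ and $\tau>0$ such that $\|w-w^*\|\le a\|v\|$ for all $w$ and all $v\in S(w)$ with $\|v\|\le\tau$.

**Assumption C.** The iterates obey Steps 1 and 3 of Algorithm I, and for some summable sequence $\eta_k\ge0$,

$$\|x^{k+1}-\bar x^{k+1}\|\le\eta_k\|x^{k+1}-x^k\|,\qquad \|z^{k+1}-\bar z^{k+1}\|\le\eta_k\|z^{k+1}-z^k\| .$$

The tolerances $\alpha_k,\beta_k$ are not needed in this section.

**Lemma 4.1.** *If $w^*$ is a saddle point and $\lambda_k^2\|B\|^2\le\frac12$, then there is $v^k\in S(\bar w^{k+1})$ such that*

$$\|\bar w^{k+1}-w^*\|^2+\tfrac13\lambda_k^2\|v^k\|^2\le\|w^k-w^*\|^2. \tag{4.1}$$

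**Proof.** Write $K=\lambda_kB$, $d=\bar u^{k+1}-u^k$ and $R=\|d\|^2-\|Kd\|^2+\|Ku^k\|^2$. Apply Lemma 3.1 to the exact step from $w^k$, with $w=w^*$, and let $t\downarrow0$. This gives

$$\|\bar w^{k+1}-w^*\|^2+R\le\|w^k-w^*\|^2 .$$

The optimality condition for $\bar u^{k+1}$ is $0\in\lambda_k\partial F(\bar u^{k+1})+K^{\mathrm T}p^{k+1}+d$. Since $p^{k+1}=\bar y^{k+1}-Kd$, we obtain

$$v^k:=-\lambda_k^{-1}\big(d-K^{\mathrm T}Kd,\ Kd+Ku^k\big)\in S(\bar w^{k+1}).$$

The bound $\|K\|^2\le\frac12$ gives

$$\|d-K^{\mathrm T}Kd\|^2\le\|d\|^2-\|Kd\|^2\le R,\qquad \|Kd+Ku^k\|^2\le2\|Kd\|^2+2\|Ku^k\|^2\le2R .$$

Hence $\lambda_k^2\|v^k\|^2\le3R$, which proves (4.1). □

The passage from (4.1) to a linear rate follows Rockafellar's argument for the proximal point algorithm [12], as it does in [4].

**Theorem 4.1.** *Suppose that Assumptions* B *and* C *hold. Suppose also that $\lambda_k\ge\varepsilon>0$ and $\lambda_k^2(1+\|A\|^2)\le\frac12$ for all $k$, as is the case under* (1.1). *Put $\nu=a/\sqrt{a^2+\varepsilon^2/3}$. Then, for all large $k$,*

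$$\|w^{k+1}-w^*\|\le\theta_k\|w^k-w^*\|,\qquad\text{where}\quad\theta_k=\frac{\nu+2\eta_k}{1-2\eta_k}\to\nu<1. \tag{4.2}$$

**Proof.** Let $D_k=\|w^k-w^*\|$ and $\bar D_k=\|\bar w^{k+1}-w^*\|$. We may assume that all $2\eta_k<1$. Since $y^{k+1}-\bar y^{k+1}=\lambda_kB(u^{k+1}-\bar u^{k+1})$, Assumption C gives

$$\|w^{k+1}-\bar w^{k+1}\|\le2\|u^{k+1}-\bar u^{k+1}\|\le2\eta_k(D_{k+1}+D_k).$$

By the triangle inequality and (4.1),

$$(1-2\eta_k)D_{k+1}-2\eta_kD_k\le\bar D_k\le D_k. \tag{4.3}$$

Thus $D_k\prod_{j<k}\frac{1-2\eta_j}{1+2\eta_j}$ is nonincreasing. The products have a positive limit, so $D_k$ converges, and by (4.3) $\bar D_k$ has the same limit. Hence $v^k\to0$ by (4.1).

For large $k$, Assumption B and (4.1) now give

$$\bar D_k^2\le a^2\|v^k\|^2\le3a^2\varepsilon^{-2}(D_k^2-\bar D_k^2),$$

that is, $\bar D_k\le\nu D_k$. Substituting this in the first inequality of (4.3) proves (4.2). □

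**Remark 4.1.** The eventual ratio asserted in [4, Theorem 4.1] is $(1+\nu_0)/2$, where $\nu_0=a/\sqrt{a^2+\varepsilon^3/4}$. Since $\varepsilon\le1$, we have $\nu\le\nu_0<(1+\nu_0)/2$, so (4.2) implies that assertion. Boundedness of the iterates, which is assumed there, is not needed as a hypothesis.

## 5. Comparison with other proofs and sharpness of the step size bound

### 5.1. Comparison with other proofs

For an exact step and a saddle point, Lemma 3.1 gives the Fejér inequality

$$\|w^{k+1}-w^*\|^2+R_k\le\|w^k-w^*\|^2 .$$

This special case is known. It is [4, (3.11)] with the cross term evaluated exactly, and it is the kind of estimate on which the hybrid framework [15, 16] rests. The last paragraph of the proof of Theorem 3.1 is likewise the classical argument for Fejér monotone sequences.

The simplification comes from proving (3.2) for the computed iterates and for all test points at once. This removes the following parts of the proof in [4]:

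- the auxiliary exact sequence and Auslender's bound [2] on its distance from the computed one;
- the transfer of errors between the two sequences, [4, (3.15)–(3.19)];
- the two dual proximal estimates and the bound on the cross term, which are replaced by one expansion of squares;
- the further estimates [4, (3.22)–(3.25)] that treat the two saddle point inequalities separately.

Becker [3] observes that, for exact steps of constant size $\lambda$, the pairs $(u^k,p^{k+1})$ are proximal point iterates for $S$ in the metric

$$\begin{pmatrix}\lambda^{-1}I&-B^{\mathrm T}\\-B&\lambda^{-1}I\end{pmatrix}.$$

The reduction itself is brief. To obtain convergence from it, one checks that this matrix is positive definite and invokes the maximal monotonicity of $S$ and the convergence theorem of [12]. The proof of that theorem contains its own Fejér estimate and cluster point argument, and it handles errors by comparison with exact iterates. Ma's reduction [9] similarly relies on the convergence theory of the proximal augmented Lagrangian method [5]. Section 3 is a complete argument using only convexity, lower semicontinuity and elementary facts about sequences.

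These reductions also do not directly give the theorem of [4], because their metrics depend on $\lambda$. Variable metric theorems usually restrict how the metric changes. For example, [7, Assumption 4.2] forces it to converge, whereas (1.1) lets $\lambda_k$ oscillate forever. The issue does not arise in Section 3, since the norm in $E_k$ does not involve $\lambda_k$.

### 5.2. Sharpness of the step size bound

For exact steps of constant size, Ma [9] obtains convergence in the larger range $\lambda\|B\|<2/\sqrt3$. That range does not carry over to freely varying steps.

**Proposition 5.1.** *Let $f=0$ and $g=0$, let $A$ be arbitrary, and let $\Lambda>(1+\|A\|^2)^{-1/2}$. Then Assumption* A *holds, but there are a periodic sequence $\lambda_k\in(0,\Lambda]$ and a starting point for which the exact PCPM is unbounded.*

**Proof.** The origin is a saddle point. Choose unit vectors $e,h$ with $Be=\|B\|h$ and $B^{\mathrm T}h=\|B\|e$. An exact step of size $\sigma/\|B\|$ preserves the plane of points $(u,y)=(\xi e,\zeta h)$, and acts on $(\xi,\zeta)$ by

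$$T_\sigma=\begin{pmatrix}1-\sigma^2&-\sigma\\ \sigma(1-\sigma^2)&1-\sigma^2\end{pmatrix}=I+\sigma\begin{pmatrix}0&-1\\1&0\end{pmatrix}+O(\sigma^2)\qquad(\sigma\to0).$$

Hence, for each $\omega>0$, the power $(T_{\omega/N})^N$ tends to the rotation $Q_\omega$ through the angle $\omega$ as $N\to\infty$.

Let $\kappa=\Lambda\|B\|>1$. The matrix $T_\kappa$ maps $(0,1)$ to $(-\kappa,1-\kappa^2)$, a vector of length $\rho>1$. Choose $\omega>0$ so that $Q_\omega$ maps this vector to $(0,\rho)$. Then $Q_\omega T_\kappa$ has the eigenvalue $\rho$.

By continuity of the spectral radius, $(T_{\omega/N})^NT_\kappa$ has spectral radius greater than one for some $N\ge\omega$, and so it has an unbounded orbit. The required step sequence repeats one step of size $\Lambda$ followed by $N$ steps of size $\omega/(N\|B\|)$. □
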